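# Return Estimation for POMDPs using Local Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an estimator for the expected return of a policy in an unknown POMDP, using trials of length $T$ gathered under several other policies. The variance of importance sampling grows exponentially with $T$. For a time-independent world with $S$ hidden states, we replace the exponential factor by a polynomial one that is computable from the policies alone. No mixing or observability condition is needed. We also prove a lower bound for all estimators. For returns of unit scale, the two bounds agree for every placement of the policies in a one-parameter policy space, and for lines and grids of policies in any dimension. In particular, for a stochastic target and $m$ sampling policies on a line through it, the minimax mean squared error after many trials is of order $T^{\lfloor (2S-2)/m\rfloor}/n$, where $n$ is the number of trials.

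## 1 Introduction

An agent has run several policies in a partially observable Markov decision process. Before trying a new policy, it wants to know that policy's expected return. We ask how accurately this number can be estimated, and how the answer depends on which policies were tried.

[Shelton, 2001] pools the trials by importance sampling against the mixture of the sampling policies, and derives the bias and variance of the resulting return differences. For fixed policies these variances grow exponentially with the trial length $T$. [Kallus et al., 2021] and [Huh and Seo, 2026] optimize the weights and control variates for several sampling policies in contextual bandits. In sequential problems the exponential growth can be avoided if the state is visible [Xie et al., 2019], if the hidden state mixes [Hu and Wager, 2023], or under coverage and revealing conditions [Zhang and Jiang, 2024, Zhang and Jiang, 2025]. [Jajoo, 2026] shows that it can be unavoidable when the dynamics depend on time.

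The closest work is [Sekhari et al., 2021]. For MDPs of rank $S$, it estimates the first few expected rewards by importance sampling and extends them with a linear recurrence, at a cost of order $T^{4S}$ in the number of trials. The same recurrence holds for a reactive policy in a POMDP with $S$ states. That method extrapolates in time only, so its exponent does not improve when the sampling policies are varied.

We extrapolate in time and in policy space together. The result is an error formula for any set of stochastic sampling policies and any reactive target, together with a lower bound of the same form. For the stochastic targets studied in [Shelton, 2001] and bounded rewards, one sampling policy already brings the exponent from $4S$ down to $2S$. With $m$ sampling policies on a line through the target it falls to $2+\lfloor(2S-2)/m\rfloor$.

Section 2 builds the estimator and section 3 states the two bounds. Section 4 evaluates them for specific arrangements of policies, and section 5 lists what remains open. The appendices contain the proofs.

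## 2 Estimators

### 2.1 Notation

A world has $S\ge2$ hidden states, finitely many observations, and finitely many actions (at least two). A trial starts from a state distribution $b$ and lasts $T\ge 2S+1$ steps. The probabilities $p(x|s)$ and $p(s'|s,a)$ do not depend on time. Each reward is drawn independently from a distribution determined by $(s,a,s')$, with mean in $[-1,1]$ and variance at most $\sigma^2$. The estimator knows $S$, or an upper bound on it, and none of these distributions.

A reactive policy $\theta$ takes action $a$ on observation $x$ with probability $\theta(x,a)$. These policies form a polytope $\Pi$. The state transition matrix

$$M_\theta(s,s')=\sum_{x,a}p(x|s)\,\theta(x,a)\,p(s'|s,a)$$

is affine in $\theta$. The target policy is $\pi$, and $r_\pi(s)$ is its expected reward for one step from $s$. Its expected return is $R=\sum_{t=0}^{T-1}bM_\pi^tr_\pi$.

The sampling policies $\pi^1,\dots,\pi^m$ are fixed in advance and give every action probability at least $\mu>0$. Policy $\pi^i$ is used for $n_i\ge1$ independent trials, and $n=\sum_i n_i$. We set

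$$d=2S-2,\qquad \nu=\min_{x,a}\pi(x,a),\qquad \tau=1+\nu T,\qquad \varepsilon=\frac1{2\sqrt\tau}.$$

Thus $1\le\tau\le T$. We call $\pi$ stochastic if $\nu>0$. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $S$, $\mu$ and the numbers of observations and actions.

### 2.2 Importance Sampling

Let $\bar p(h)=\sum_i\frac{n_i}{n}p(h|\pi^i)$ be the mixture distribution of a history $h$. Take a world with uniformly random observations and fair $\pm\sigma$ rewards. For the difference of returns between policies $\pi_A$ and $\pi_B$, both variance formulas of [Shelton, 2001] have the leading term

$$\frac{T\sigma^2}{n}\sum_h\frac{\big(p(h|\pi_A)-p(h|\pi_B)\big)^2}{\bar p(h)}.\tag{1}$$

Suppose $\pi_A$ differs from $\pi_B$ and from every $\pi^i$. Let $\mathcal E$ be the event that the action frequencies of a trial lie in a small fixed neighborhood of $\pi_A$. By Cauchy–Schwarz, the sum is at least $(p(\mathcal E|\pi_A)-p(\mathcal E|\pi_B))^2/\bar p(\mathcal E)$. The numerator tends to one and the denominator is exponentially small in $T$.

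### 2.3 Local Ratios

Sampling ratios stay moderate over $\tau$ steps if the two policies are within about $\tau^{-1/2}$ of each other. We therefore reweight each sampling policy only to its close neighbors. Draw $i$ with probability $n_i/n$, draw $U$ uniformly from $\Pi$, and put

$$\theta=(1-\varepsilon)\pi^i+\varepsilon U.$$

We write $E_\zeta$ for the average over this pair $(i,\theta)$.

Let $L_0=\max(1,\lfloor\tau/(d+3)\rfloor)$ and $L=(d+3)L_0$. Cut each trial into $B=\lfloor T/L\rfloor$ blocks of length $L$ and discard the remainder. Then $L\le T$, $L\asymp\tau$ and $B\asymp T/\tau$. For a block $(x_u,a_u,r_u)_{u=1}^L$ gathered under $\pi^i$, define

$$Y_\theta(t)=\sum_{u=1}^{t}w_ur_u,\qquad w_u=\frac{\pi(x_u,a_u)}{\pi^i(x_u,a_u)}\prod_{k<u}\frac{\theta(x_k,a_k)}{\pi^i(x_k,a_k)}.$$

The action that earns a reward is reweighted to the target. The earlier actions are reweighted only to $\theta$. Let $\hat G^{\rm first}_{i,\theta}$ be the average of $Y_\theta$ over the first blocks of the trials of $\pi^i$, and let $\hat G^{\rm all}_{i,\theta}$ be the average over all their blocks.

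### 2.4 Fitted Estimates

In a world $Q$, if a block starts from the distribution $b$, then $Y_\theta(t)$ has mean

$$G^{Q,b}_\theta(t)=\sum_{u=0}^{t-1}bM_\theta^ur_\pi .$$

For a sequence $G$, write $\langle G\rangle^2=\frac1L\sum_{t=0}^{L-1}G(t)^2$. We choose a world $Q$, with starting distribution $b_Q$, and auxiliary state distributions $b_1,\dots,b_m$ to minimize

$$J=E_\zeta\Big[\big\langle\hat G^{\rm first}_{i,\theta}-G^{Q,b_Q}_\theta\big\rangle^2+B\,\big\langle\hat G^{\rm all}_{i,\theta}-G^{Q,b_i}_\theta\big\rangle^2\Big].\tag{2}$$

Only probabilities and mean rewards enter, so $J$ is continuous on a compact set and has a measurable minimizer. The estimate $\hat R$ is the expected return of $\pi$ in the fitted world. The fitted parameters need not be close to the true ones.

### 2.5 Adding Memory

A finite-state controller is a reactive policy in a larger world. The memory joins the state and the observation, and the next memory value joins the action. If the controllers share a memory set and its starting distribution, and the memory is recorded, the estimator and Theorem 1 below apply with $S$ multiplied by the memory size. We make no claim of optimality in that case.

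## 3 Estimator Properties

The sampling policies enter the error through

$$\Lambda=\max_{N}\frac{N(\pi)^2}{E_\zeta[N(\theta)^2]},$$

where $N$ ranges over the nonzero polynomials of degree at most $d$ on $\Pi$. If $\phi$ is the vector of monomials of degree at most $d$ in the free coordinates of $\Pi$, then $\Lambda=\phi(\pi)^\top(E_\zeta[\phi\phi^\top])^{-1}\phi(\pi)$. This is the classical prediction variance of polynomial regression [Hoel and Levine, 1964], for a design that blurs each sampling policy by $\varepsilon$. It does not depend on the world.

Let $\Lambda_1$ be the same maximum over polynomials in a single entry $\theta(x,a)$, where $(x,a)$ may be any pair with $\pi(x,a)\le\nu/\mu$. Then $1\le\Lambda_1\le\Lambda$. Finally, define the variance factors

$$V=\Big(\frac T\tau\Big)^{4S-4}\Lambda,\qquad V_1=\Big(\frac T\tau\Big)^{4S-4}\Lambda_1 .$$

**Theorem 1.** *In every world with $S$ states, and for every $n$,*

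$$E\big[(\hat R-R)^2\big]\le C\,m\,\frac{T(\sigma^2+\tau)}{n}\,V.$$

**Theorem 2.** *Fix $T$, $\sigma$, the policies and the shares $n_i/n$. For all sufficiently large $n$ and every estimator $\tilde R$, there is a world with $S$ states in which*

$$E\big[(\tilde R-R)^2\big]\ge c\,\frac{T\sigma^2}{n}\,V_1.$$

Theorem 1 bounds squared bias and variance together. For a comparison of two policies, the mean squared error of $\hat R_A-\hat R_B$ is at most twice the sum of the two bounds. The exponential sum in equation 1 is thereby replaced by a polynomial in $T$.

Conversely, if $\pi_B=\pi^1$, a sample mean estimates $R_B$ with variance at most $T(T+\sigma^2)/n_1$. The worst-case error for the difference is then at least half the bound of Theorem 2, less this amount.

For fixed $m$, the two theorems agree up to a constant whenever $\Lambda\asymp\Lambda_1$ and $\sigma^2\ge\tau$. A natural case is $\sigma^2=T$ with all rewards divided by $T$. We call these *unit-scale* returns, since their second moment is at most 2. They include dense rewards in $[0,1/T]$, and unit rewards that arrive with probability at most $1/T$ per step. For unit-scale returns and large $n$, the minimax error lies between $cV_1/n$ and $CmV/n$. For $\sigma=1$ the bounds differ by a further factor of at most $1+\tau$.

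The idea behind the formula is as follows. Discounted returns are rational functions of the policy (see [Müller and Montúfar, 2022]). With the reward vector held fixed, the difference between two worlds has a numerator of degree at most $2S-2$. Carrying this numerator from the sampling policies to the target costs $\Lambda$. The denominator can shrink as the target nears the boundary of $\Pi$, and this costs the power of $T/\tau$.

## 4 Examples

Here the sampling policies are distinct and fixed, as are their shares, and constants may depend on them. Since $\theta=\pi^i+\varepsilon(U-\pi^i)$, equivalence of norms on polynomials of degree at most $d$ gives

$$E_\zeta[N(\theta)^2\mid i]\asymp\sum_\alpha\varepsilon^{2|\alpha|}\big(\partial^\alpha N(\pi^i)\big)^2.\tag{3}$$

The constants in this equation are uniform in $\pi^i$ and $\varepsilon$.

### 4.1 One-dimensional Problems

With one observation and two actions, $\Lambda=\Lambda_1$ by definition, wherever the policies are placed. The next result covers a line of policies in any dimension. It includes the case of a single sampling policy.

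**Corollary 3.** *Let $\pi^1,\dots,\pi^m$ lie on a line. Uniformly over $T$ and over targets on that line bounded away from every $\pi^i$,*

$$V\asymp V_1\asymp\Big(\frac{T}{1+\nu T}\Big)^{4S-4}(1+\nu T)^{\lfloor(2S-2)/m\rfloor}.$$

*Here $\mu$ is taken to be half the smallest entry of the sampling policies.*

*Proof.* Let $\rho=\lfloor d/m\rfloor$. Since $m(\rho+1)>d$, the restriction of $N$ to the line is determined by its derivatives of order at most $\rho$ at the $m$ points. So $N(\pi)$ is a linear combination of them with bounded coefficients, and equation 3 gives $\Lambda\le C\tau^\rho$.

If $\nu\le\mu$, choose $(x,a)$ with $\pi(x,a)=\nu$. Otherwise every pair is allowed in $\Lambda_1$, and we choose an entry that varies along the line. In both cases $\pi(x,a)$ is bounded away from each $\pi^i(x,a)$. The polynomial $\prod_i(\theta(x,a)-\pi^i(x,a))^\rho$ then gives $\Lambda_1\ge c\tau^\rho$. ∎

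For a fixed stochastic target, the exponent of $T$ is $2S-2$ with one sampling policy, $S-1$ with two, and zero from $2S-1$ on. The benefit of additional policies fades as $\nu$ falls. It is gone at $\nu=1/T$, where the factor is $T^{4S-4}$ for every $m$.

### 4.2 Higher-dimensional Problems

**Corollary 4.** *Fix a stochastic target and take $\mu\le\nu$.*

1. *Suppose the sampling policies form a product grid with $k$ values in each free coordinate, and some free coordinate of $\pi$ is not one of its grid values. Then $V\asymp V_1\asymp T^{\lfloor(2S-2)/k\rfloor}$.*
2. *Suppose no nonzero polynomial of degree at most $d$ vanishes at all the sampling policies. Then $V\asymp V_1\asymp1$.*

*Proof.* Here $\tau\asymp T$, and part 2 is immediate from equation 3.

For part 1, we claim that a polynomial of degree below $kj$ that vanishes to order $j$ on the grid is zero. This is clear in one dimension and for $j=0$. By induction on the dimension, the polynomial vanishes on each of the $k$ hyperplanes that fix the first coordinate at a grid value. Dividing by their equations lowers the degree by $k$ and the order by one, so induction on $j$ proves the claim.

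Take $j=\lfloor d/k\rfloor+1$ and argue as in Corollary 3. For the lower bound use the $k$ values of the coordinate in which $\pi$ is off the grid. ∎

If $\Pi$ has dimension $D$, the condition of part 2 holds almost surely for $\binom{d+D}{D}$ uniformly drawn policies. With these policies, the number of trials needed to estimate the reward per step of a fixed stochastic target does not grow with $T$. Equation 1 remains exponential for the same data.

## 5 Conclusion

For a fixed number of hidden states, the cost of a long horizon is polynomial, and its exponent is set by an interpolation problem on the policies that were tried. Several gaps remain. For general arrangements in higher dimensions we do not know whether $\Lambda$, $\Lambda_1$ or something between them is correct. For rewards of constant variance and stochastic targets, our exponents differ by one. The lower bound concerns the coefficient of $1/n$, and the upper bound carries a factor $m$ and assumes that the sampling policies are fixed in advance.

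These are statistical results, and we have run no experiments. The constants come partly from compactness and may grow very quickly with $S$, and the fit in equation 2 is not convex.

## A Proof of Theorem 1

Let $P$ be the true world and $Q$ the fitted one. For a pair $v=(b,b')$ of state distributions, put $H^v_\theta=G^{P,b}_\theta-G^{Q,b'}_\theta$. Let $\bar b_i$ be the empirical distribution of the hidden states at which the $n_iB$ blocks of $\pi^i$ begin. Set $v_0=(b_P,b_Q)$ and $v_i=(\bar b_i,b_i)$, and define

$$\Delta_1^2=E_\zeta\langle H^{v_0}_\theta\rangle^2,\qquad \Delta_2^2=E_\zeta\langle H^{v_i}_\theta\rangle^2.$$

The error is $R-\hat R=H^{v_0}_\pi(T)$. We first bound $\Delta_1$ and $\Delta_2$. The rest of the proof is deterministic.

### A.1 Sampling Error

**Lemma 5.** $E[\Delta_1^2+B\Delta_2^2]\le Cm\tau(\tau+\sigma^2)/n$.

*Proof.* For every $x$ we have $\sum_a\theta(x,a)^2/\pi^i(x,a)\le1+\varepsilon^2/\mu$. So from any starting state,

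$$E[w_u^2]\le\mu^{-1}(1+\varepsilon^2/\mu)^L\le C.$$

Given all states, observations and actions, the rewards are independent, with means in $[-1,1]$ and variances at most $\sigma^2$. Hence $E[Y_\theta(t)^2]\le W$, where $W=C(L^2+\sigma^2L)$.

The first blocks are independent, so $\hat G^{\rm first}_{i,\theta}(t)$ estimates $G^{P,b_P}_\theta(t)$ with mean squared error at most $W/n_i$.

Given the past and the state $s$ that begins a block, $Y_\theta(t)$ has mean $G^{P,b}_\theta(t)$ with $b$ concentrated at $s$. This mean is linear in $b$. Therefore $\hat G^{\rm all}_{i,\theta}(t)-G^{P,\bar b_i}_\theta(t)$ is an average of $n_iB$ martingale differences, and its second moment is at most $W/(n_iB)$.

The value $J_P$ of equation 2 at $(P,\bar b_1,\dots,\bar b_m)$ thus has expectation at most $2mW/n$. The minimum is at most $J_P$, so the triangle inequality gives $\Delta_1^2+B\Delta_2^2\le4J_P$. ∎

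### A.2 Transforms

The polynomial $\det(\lambda I-M^P_\theta)$ has total degree at most $S$ in $(\lambda,\theta)$ and vanishes at $\lambda=1$. Write it as $(\lambda-1)\delta_P(\lambda,\theta)$. Define $\delta_Q$ in the same way and let $\delta=\delta_P\delta_Q$. For $|\lambda|>1$,

$$F^v(\lambda,\theta):=\sum_{t\ge0}H^v_\theta(t)\lambda^{-t-1}=\frac{N^v(\lambda,\theta)}{(\lambda-1)^2\,\delta(\lambda,\theta)},\tag{4}$$

where

$$N^v=\big[b\operatorname{adj}(\lambda I-M^P_\theta)\,r^P_\pi\big]\delta_Q-\big[b'\operatorname{adj}(\lambda I-M^Q_\theta)\,r^Q_\pi\big]\delta_P .$$

The total degree of $N^v$ is at most $d$.

For a stochastic matrix $M$, the columns of $\operatorname{adj}(I-M)$ lie in the kernel of $I-M$. They are constant if the kernel has dimension one, and zero otherwise. Therefore $N_0(\theta):=N^v(1,\theta)$ does not depend on $v$.

The next lemma extrapolates by a linear recurrence, as in [Sekhari et al., 2021], but in strides of length $L_0$.

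**Lemma 6.** *If $|\lambda|\ge1+\mu/(2\tau)$, then $|F^v(\lambda,\theta)|\le C\tau\langle H^v_\theta\rangle$.*

*Proof.* Write $H=H^v_\theta$. Let $K$ be the block triangular matrix of size $d+3$ with diagonal blocks $M^P_\theta$, $M^Q_\theta$, $1$ and last column $(r^P_\pi,r^Q_\pi,1)$. Then $H(t)$ is a fixed linear function of $K^t$.

Reduce $z^k$ modulo the characteristic polynomial of $K^{L_0}$ by Newton interpolation at its roots. These roots lie in the closed unit disc. So the divided difference of order $l$ has modulus at most $\binom kl$, and the coefficients of the $l$th Newton polynomial have absolute sum at most $2^l$. By Cayley–Hamilton,

$$|H(u+kL_0)|\le C(1+k)^{d+2}\sum_{l=0}^{d+2}|H(u+lL_0)|.$$

Multiply by $|\lambda|^{-kL_0}$ and sum over $0\le u<L_0$ and $k\ge0$. Since $|\lambda|^{L_0}\ge1+c$, we get $|F^v|\le C\sum_{t<L}|H(t)|\le CL\langle H\rangle$. ∎

Let $q=S!$. From now on $\omega$ ranges over the $q$th roots of unity and $j$ over $1,\dots,d+1$. The roots other than $1$ account for nearly periodic worlds.

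**Lemma 7.** $\displaystyle |H^v_\pi(T)|\le\frac CT\max_{\omega,j}\big|F^v(\omega(1+j/T),\pi)\big|$.

*Proof.* Let $\Omega$ be the set of all eigenvalues of $S\times S$ stochastic matrices. It is compact and closed under powers. By the Perron–Frobenius theorem, its points of modulus one are roots of unity of order at most $S$. Let $[\varphi]\in[0,\varphi_0]$ be the angular distance from the angle $\varphi$ to the nearest $\omega$, where $\varphi_0$ is half the angle between adjacent roots.

We first prove a weak form of the eigenvalue bounds of [Dmitriev and Dynkin, 1946]. By compactness there is $r_0\in(0,1)$ such that $|\beta|\le r_0$ whenever $\beta\in\Omega$ and $[\arg\beta]\ge\varphi_0/2$. If $[\arg\beta]>0$, apply this to $\beta^k$ with $k=\lfloor\varphi_0/[\arg\beta]\rfloor$. It gives $1-|\beta|\ge(1-r_0)/k$. Hence, with $\alpha=(1-r_0)/(2\varphi_0)$,

$$\psi(\beta):=|\beta|+2\alpha[\arg\beta]\le1\qquad(0\ne\beta\in\Omega).$$

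The contour $\lambda(\varphi)=(1+1/T-\alpha[\varphi])e^{\mathrm i\varphi}$ therefore surrounds $\Omega$. On it $|\lambda|\ge1/2$ and $\psi(\lambda)=1+1/T+\alpha[\varphi]$. Since $\psi$ is Lipschitz on $|z|\ge1/4$, the distance from $\lambda(\varphi)$ to $\Omega$ is at least $c\xi$, where $\xi=1/T+[\varphi]$.

Take $\omega$ nearest to $e^{\mathrm i\varphi}$ and put $z_j=\omega(1+j/T)$. Then $|\lambda-z_j|\le C\xi$, so $|z_j-\beta|\le C|\lambda-\beta|$ for all $\beta\in\Omega$. All roots of the denominator in equation 4 lie in $\Omega$. Its modulus at $z_j$ is thus at most $C$ times its modulus at $\lambda$. Lagrange interpolation of the numerator at the $d+1$ points $z_j$ now gives

$$|F^v(\lambda,\pi)|\le C(T\xi)^d\max_j|F^v(z_j,\pi)|.$$

By Cauchy's formula, $|H^v_\pi(T)|\le\oint|\lambda|^T|F^v|\,|d\lambda|$. On the contour $|\lambda|^T\le e^{1-\alpha T[\varphi]}$. The lemma follows from

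$$\int(1+T[\varphi])^de^{-\alpha T[\varphi]}\,d\varphi\le C/T.\qquad∎$$

### A.3 Denominators

Choose $(x^*,a^*)$ with $\pi(x^*,a^*)=\nu$. We let the discount vary with the policy by setting

$$y(\theta)=\frac{\theta(x^*,a^*)+1/T}{\tau},\qquad\lambda_{\omega j}(\theta)=\omega\big(1+jy(\theta)\big).$$

These functions are affine in $\theta$. We have $y(\pi)=1/T$, and $0<y\le2/\tau$ on $\Pi$. For $\theta$ drawn as in section 2.3, also $y(\theta)\ge\mu/(2\tau)$. So Lemma 7 uses $\lambda_{\omega j}$ at the target, while Lemma 6 applies to it near the sampling policies.

Write $\delta_{\omega j}(\theta)=\delta(\lambda_{\omega j}(\theta),\theta)$ and $A=(T/\tau)^d$. The next lemma is in the spirit of the entrywise perturbation bounds of [O'Cinneide, 1993].

**Lemma 8.** *For every $\theta\in\Pi$, $|\delta_{\omega j}(\theta)|\le CA\,|\delta_{\omega j}(\pi)|$.*

*Proof.* Let $\theta_u=\pi+u(\theta-\pi)$ and $f(u)=\delta_P(\lambda_{\omega j}(\theta_u),\theta_u)$, a polynomial of degree at most $S-1$. It suffices to show $|f(1)|\le C(T/\tau)^{S-1}|f(0)|$, since the same argument applies to $Q$.

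Eigenvalues lie in the unit disc, so $|f(1)|\le C$ and $|f(0)|\ge T^{-(S-1)}$. This settles the case $\nu T\le1$. Assume now that $\nu T>1$, so that $1/\nu\le2T/\tau$.

We use the matrix-forest theorem [Chaiken, 1982]. For a stochastic matrix $M$ of size $k$, it expresses $\det((1+w)I-M)$ as a homogeneous polynomial of degree $k$, with nonnegative coefficients, in $w$ and the off-diagonal entries of $M$. Let $Z$ be the cyclic permutation matrix of size $q$, and put

$$\Phi(u)=\det\big((1+jy(\theta_u))I-M^P_{\theta_u}\otimes Z\big).$$

Diagonalizing $Z$ shows that $f$ divides $\Phi$. Also $\Phi(0)\ne0$.

For $-\nu\le u\le1$ we have $\theta_u\in\Pi$. So $y(\theta_u)$ and every entry of $M^P_{\theta_u}\otimes Z$ are nonnegative combinations of $u+\nu$ and $1-u$. Hence

$$\Phi(u)=(1-u)^{qS}\sum_{l=0}^{qS}a_l\Big(\frac{u+\nu}{1-u}\Big)^l,\qquad a_l\ge0.$$

For complex $|u|\le c\nu$, with $c$ small, the fraction is nonzero and its argument is at most $1/(qS)$ in absolute value. The sum then has positive real part. So every root of $f$ has modulus at least $c\nu$, and

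$$|f(1)|\le\big(1+1/(c\nu)\big)^{S-1}|f(0)|.\qquad∎$$

### A.4 Extrapolation

Write $\|N\|^2=E_\zeta|N(\theta)|^2$. Every polynomial of degree at most $d$ satisfies $|N(\pi)|\le\sqrt\Lambda\,\|N\|$. For complex coefficients, treat the real and imaginary parts separately.

*The roots $\omega\ne1$.* Here $|\lambda_{\omega j}(\theta)-1|\asymp1$ on $\Pi$. By equation 4 and Lemmas 6 and 8, the polynomial $\theta\mapsto N^{v_0}(\lambda_{\omega j}(\theta),\theta)$ has norm at most $CA|\delta_{\omega j}(\pi)|\tau\Delta_1$. Its degree is at most $d$, so

$$\frac1T\big|F^{v_0}(\omega(1+j/T),\pi)\big|\le CA\sqrt\Lambda\,\Delta_1.\tag{5}$$

*The root $\omega=1$.* For $|\beta|\le1$, the numbers $|1+j/T-\beta|$ are at least $1/T$ and differ by at most $d/T$. So every $|\delta_{1j}(\pi)|$ is comparable to $\delta_*=|\delta_{11}(\pi)|$. For every $v$, and $\theta$ drawn as in section 2.3, equation 4 and Lemmas 6 and 8 give

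$$|N^v(1+jy(\theta),\theta)|\le CA\delta_*\langle H^v_\theta\rangle/\tau.\tag{6}$$

The quantity $N^{v_i}(1+jy(\theta),\theta)$ is a polynomial of degree at most $d$ in $j$. Its value at $j=0$ is $N_0(\theta)$, which is therefore a fixed linear combination of its values at $j=1,\dots,d+1$. Equation 6 with $v=v_i$ gives

$$\|N_0\|\le CA\delta_*\Delta_2/\tau.$$

Next write $N^{v_0}(1+jy(\theta),\theta)=N_0(\theta)+y(\theta)N_j(\theta)$, where $N_j$ is a polynomial of degree at most $d-1$. Equation 6 with $v=v_0$ and the bound $y\ge\mu/(2\tau)$ give

$$\|N_j\|\le CA\delta_*(\Delta_1+\Delta_2).$$

Evaluate $N_0$ and $N_j$ at $\pi$, where $y=1/T$, and use equation 4:

$$\frac1T\big|F^{v_0}(1+j/T,\pi)\big|\le\frac{CT}{\delta_*}\Big(|N_0(\pi)|+\frac{|N_j(\pi)|}T\Big)\le CA\sqrt\Lambda\Big(\Delta_1+\frac T\tau\Delta_2\Big).\tag{7}$$

Lemma 7, equations 5 and 7, and $B\asymp T/\tau$ yield

$$(\hat R-R)^2\le CA^2\Lambda\,\frac T\tau\,(\Delta_1^2+B\Delta_2^2).$$

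Since $A^2\Lambda=V$, Lemma 5 completes the proof. ∎

## B Proof of Theorem 2

We build two worlds from the polynomial that attains $\Lambda_1$, and then apply Le Cam's two-point method. We may assume $\sigma>0$.

### B.1 The Polynomial

Let the pair $(x,a)$ and the univariate polynomial $N$ attain $\Lambda_1$. Put $p_0=\pi(x,a)\le\nu/\mu$ and $p_i=\pi^i(x,a)$.

All roots of $N$ are real. Otherwise $N$ has a positive quadratic factor, and we could subtract a small multiple of $(p-p_0)^2$ from that factor. This would keep $N(p_0)$ and lower $\|N\|$.

After scaling, we can thus write $N=\ell_1\cdots\ell_d$. Each $\ell_j$ is real and affine, possibly constant, with $\max(|\ell_j(0)|,|\ell_j(1)|)=1$. We claim

$$\prod_{j=1}^d\big(|\ell_j(p_i)|+\varepsilon\big)^2\le C\,E_\zeta[N^2\mid i].\tag{8}$$

Substitute $p=p_i+\varepsilon w$. As a polynomial in $w$, the factor $\ell_j$ has absolute coefficient sum $|\ell_j(p_i)|+\varepsilon|\ell_j'|$. This is at least $\varepsilon$, because $|\ell_j(p_i)|+|\ell_j'|\ge1$. By compactness, the coefficient norm of a product of $d$ affine factors is at least $c$ times the product of their coefficient norms. Equation 3 now gives equation 8.

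### B.2 The Worlds

Form a directed graph on the nodes $0,\dots,S-1$. It has the edges $k-1\to k$ for $1\le k\le S-1$, the edges $k\to k-1$ for $2\le k\le S-1$, and a loop at $S-1$. There are exactly $d$ edges. Label them with $\ell_1,\dots,\ell_d$.

Let $e_0$ be the uniform distribution on the $S$ states, and let $e_1,\dots,e_{S-1}$ be a fixed basis of the row vectors with sum zero. For $z\in\{0,1\}$, define the matrix $X^P(z)$ by

$$e_kX^P(z)=\sum_{\text{edges }k\to k'}\ell_{\rm edge}(z)\,e_{k'}.$$

Define $X^Q(z)$ in the same way with the loop removed. No edge enters node 0, so both matrices have zero row sums.

The worlds $P$ and $Q$ start from $e_0$ and always emit the observation $x$. Let $z=1$ if the action is $a$, and $z=0$ otherwise. The transition matrices are

$$M(z)=(1-\kappa(z))I+\kappa(z)\mathbf 1e_0+\frac\eta TX(z),\qquad\kappa(z)=\frac1{4T}+\frac{\mu z}{4\tau},$$

with $X=X^P$ or $X^Q$. They are stochastic if the constant $\eta>0$ is small enough.

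Let $g$ be the column vector with $e_1g=1$ and $e_kg=0$ for $k\ne1$. In state $s$ the reward is $\pm\sigma$ with probability $(1\pm\gamma g(s))/2$. For small $\gamma$ these worlds meet the conditions of section 2.1.

Under a reactive policy the indicators $z_1,z_2,\dots$ are independent and identically distributed. Given them, the state after $t$ steps has distribution $e_0M(z_1)\cdots M(z_t)$. Let $f_t$ be the difference, between $P$ and $Q$, of the resulting conditional means of $g$. Expanding in the basis $e_k$ gives

$$f_t=\sum_w(\eta/T)^{|w|}\,u^w_t,\tag{9}$$

where $w$ runs over the walks from node 0 to node 1 that use the loop. Here $u_t^\emptyset=1$. If $w$ is the walk $w'$ followed by an edge with label $\ell$, then

$$u^w_0=0,\qquad u^w_t=(1-\kappa(z_t))\,u^w_{t-1}+\ell(z_t)\,u^{w'}_{t-1}.\tag{10}$$

Every walk in equation 9 uses every edge. Exactly one has length $d$, and at most $2^k$ have length $k$.

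### B.3 The Signal under the Sampling Policies

Under $\pi^i$ we have

$$E(1-\kappa)^2\le1-\frac{\mu^2}{4\tau},\qquad |E[(1-\kappa)\ell]|\le|\ell(p_i)|+\frac1\tau .$$

Let $K_w^2=\max_{t\le T}E[(u^w_t)^2]$. The variable $z_t$ is independent of $u^w_{t-1}$ and $u^{w'}_{t-1}$. Squaring equation 10 therefore gives

$$K_w^2\le\Big(1-\frac{\mu^2}{4\tau}\Big)K_w^2+2\Big(|\ell(p_i)|+\frac1\tau\Big)K_wK_{w'}+K_{w'}^2.$$

It follows that $K_w\le C\tau(|\ell(p_i)|+\varepsilon)K_{w'}$. Apply this along each walk, keeping one factor $|\ell_j(p_i)|+\varepsilon$ for each edge and bounding repeated factors by $3/2$. For small $\eta$,

$$\big(E_{\pi^i}f_t^2\big)^{1/2}\le\sum_{k\ge d}\Big(\frac{C\eta\tau}T\Big)^k\prod_j\big(|\ell_j(p_i)|+\varepsilon\big)\le C\Big(\frac\tau T\Big)^d\prod_j\big(|\ell_j(p_i)|+\varepsilon\big).$$

By equation 8,

$$\sum_i\frac{n_i}n\sum_{t<T}E_{\pi^i}f_t^2\le\mathcal I:=CT(\tau/T)^{2d}\|N\|^2.\tag{11}$$

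### B.4 The Signal under the Target

Under $\pi$ we have $E\kappa\le\frac1{4T}+\frac\nu{4\tau}\le\frac1{2T}$, so $(1-E\kappa)^T\ge1/2$. Take expectations in equation 10. For a walk of length $k$ and $t\le T$, $E[u^w_t]$ is the product of the labels at $p_0$ times a number between $\frac12\binom tk$ and $\binom tk$.

The shortest walk therefore contributes at least

$$\tfrac12|N(p_0)|\,(\eta/T)^d\binom T{d+1}\ge\frac{\eta^dT\,|N(p_0)|}{2(d+1)^{d+1}}$$

in absolute value to $\sum_{t<T}E_\pi f_t$. Since every $|\ell_j(p_0)|\le1$, the other walks together contribute at most $T|N(p_0)|\sum_{k>d}(2\eta)^k$. Fix $\eta$ small enough that the first bound is at least twice the second. The returns of $\pi$ in the two worlds then satisfy

$$|R_P-R_Q|=\gamma\sigma\Big|\sum_{t<T}E_\pi f_t\Big|\ge c\,\gamma\sigma T\,|N(p_0)|.\tag{12}$$

### B.5 Comparing the Worlds

The actions have the same distribution in both worlds. Given the actions, the reward signs $\chi_1,\dots,\chi_T$ have probability

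$$2^{-T}\Big(1+\gamma\sum_{t=1}^T\chi_t\,E[g(s_t)\mid z_1,\dots,z_{t-1}]+O(\gamma^2)\Big).$$

Here and below the remainders may depend on everything except $\gamma$ and $n$. The chi-square divergence between the two worlds for one trial of $\pi^i$ is thus $\gamma^2\sum_{t<T}E_{\pi^i}f_t^2+O(\gamma^3)$. This bounds the Kullback–Leibler divergence, which adds over trials. By equation 11, the divergence for all the data is at most $n(\gamma^2\mathcal I+O(\gamma^3))$.

Take $\gamma^2=1/(4n\mathcal I)$. For large $n$ the divergence is at most $1/2$. By Pinsker's inequality, the two data distributions then overlap in mass at least $1/2$.

Every number $\tilde R$ satisfies $(\tilde R-R_P)^2+(\tilde R-R_Q)^2\ge(R_P-R_Q)^2/2$. Integrate this over the overlap and use equation 12. In one of the two worlds, the mean squared error is at least

$$\frac{(R_P-R_Q)^2}8\ge c\,\frac{\sigma^2T^2N(p_0)^2}{n\,T(\tau/T)^{2d}\|N\|^2}=c\,\frac{T\sigma^2}n\,V_1.\qquad∎$$
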